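# Polynomial-Time Reachability over Unbounded Horizons for LTI Systems with a Universal Class of Two-Level Lattice Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a ReLU Neural Network (NN) controller for a Linear Time-Invariant (LTI) system can be made exactly verifiable over an unbounded horizon without giving up universal approximation. For Two-Level Lattice (TLL) controllers, one step of exact reachability is known to take polynomial time, but the unbounded problem is undecidable. For every null-controllable plant, we give an explicit class of TLL controllers whose exact reachable sets, at *all* times, are assembled from one finite list of polytopes. In fixed dimension, this list is computable in time polynomial in the size of the TLL and in the integer coefficients that describe the initial set. Stability and any fixed temporal logic property are also decidable in polynomial time. The class approximates every continuous controller, and it reproduces the trajectories of any stabilizing ReLU controller to any accuracy, for all time. In arbitrary dimension, every ReLU controller can be converted in polynomial time into an $\epsilon$-close one for which unbounded reachability is in PSPACE. Finally, we show that null-controllability is necessary: for any other plant, no dense class of continuous controllers has reachable sets of polynomial complexity.

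## I. Introduction

A NN in a feedback loop must be certified for as long as the loop runs. The cost of doing this exactly compounds with the horizon, because each step splits the current reachable set along the linear regions of the controller. Ferlez and Shoukry [1] proposed to reduce the cost through the choice of architecture. They showed that, in fixed state dimension, *one* step of exact reachability for an LTI system takes polynomial time in the size of a TLL controller. Since TLL NNs realize all continuous piecewise-affine functions [2], they argued for designing controllers in this form.

The same expressiveness prevents their result from extending to all horizons. Unbounded reachability under ReLU feedback, and hence under TLL feedback, is undecidable for the plant $x^+=u$ in dimension three [3]. For iterated ReLU NNs in dimension four, reachability is NP-complete with a unary horizon and NEXP-complete with a binary one [4]. An architecture therefore cannot both realize every ReLU controller and be exactly verifiable. It might still *approximate* every controller while its own closed loops remain tractable.

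In this paper, we show that such an architecture exists precisely when the plant is null-controllable. This includes every controllable plant, with any number of inputs. We call the controllers *matched* to the plant, and we prove the following.

1. For a matched TLL in fixed dimension:
   - (a) the exact $T$-step reachable set (with $T$ in binary) and the exact infinite-horizon reachable set are computable in polynomial time (Theorem 1), also under box disturbances (Proposition 1);
   - (b) stability and temporal logic properties are decidable in polynomial time, and the volume of the initial states that satisfy a property is computable exactly (Theorem 2).
2. Matched TLLs approximate every continuous controller (Theorem 3). They preserve stabilization by any ReLU controller, with trajectories that stay close for all time (Theorem 4).
3. In arbitrary dimension, any ReLU controller can be converted in polynomial time into a nearby matched one (Theorem 5). Unbounded reachability for such succinctly described matched controllers is PSPACE-complete (Theorem 6).
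4. If the plant is not null-controllable, then no dense class of continuous controllers, of any architecture, has reachable sets with polynomially many convex pieces (Theorem 7).

The construction writes the plant as a bank of shift registers and lets the controller read a register of age $k$ only with gain $\pm L^k$. After rescaling, the linear part of every piece of the closed loop is $L$ times a signed selection of coordinates. Such selections form a finite set that is closed under products. The lattice operations are important here, since $\max$ and $\min$ choose among the given slopes while sums would create new ones. No contraction or robustness margin is assumed.

Our guarantees concern the matched controller, which is the one to be deployed. The size of a matched TLL counts one affine function for each slope and bias level; Theorem 6 shows that polynomial time is impossible with biases counted in binary, unless P = PSPACE. Matching can also raise a Lipschitz constant from $\Lambda$ to order $\Lambda^n$.

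**Related work:** The closest idea we know is Akin's approximation of continuous maps by simplicial dynamical systems [5]. That construction perturbs every coordinate of the map, which corresponds to a fully actuated plant. Tabuada and Pappas [6] use the Brunovský form to obtain finite bisimulations of the *open-loop* plant, and from them hybrid controllers for a given specification. Decidability is also known under robustness assumptions [7], which do not yield exact reachable sets.

Several of our tools are borrowed. Our cells generalize the regions of timed automata [8] and the octagons of program analysis [9]. Reading real vectors digit by digit with a Büchi automaton is standard [10], and is used for semi-decidability in [3]. Theorem 3 quantizes McShane's extension formula [11]; for earlier grid-based TLL approximations see [12]. Theorem 5 uses bit extraction and shifted grids in the manner of [13], and the folding construction of [14].

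## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the max-norm, $U_\rho=\{x:\|x\|\le\rho\}$, and $e_i$ for the $i$th standard row vector. We set $\operatorname{clamp}(t)=\min\{\max\{t,0\},1\}$. Polytopes are compact and convex, and may have empty interior. Except in Section VI, the state dimension $n$ is fixed and constants in $O(\cdot)$ may depend on it.

### B. Two-Level Lattice Neural Networks

A ReLU NN is an acyclic network of affine maps and units $t\mapsto\max\{t,0\}$. For TLL NNs we need only the function that is computed; see [1] for the layers.

**Definition 1 (TLL NN).** A **TLL NN of size $(N,M)$** is a NN each of whose outputs has the form
$$x\mapsto\max_{1\le i\le M}\ \min_{k\in s_i}\ \ell_k(x).$$
The affine maps $\ell_1,\dots,\ell_N$ are the **local linear functions** of that output, and $s_1,\dots,s_M\subseteq\{1,\dots,N\}$ are its **selector sets**.

### C. LTI Systems

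A *plant* is a system $x^+=Ax+Bu$ with rational matrices, where $B$ has full column rank $m\ge1$. It is *null-controllable* if every state can be steered to $0$ in finitely many steps.

**Lemma 1 (Normal form).** There are rational state coordinates $(w,z)$ and a rational change of input $u=G(Kx+v)$, with $G$ invertible, in which the plant reads
$$w_{j,1}^+=v_j,\qquad w_{j,k+1}^+=w_{j,k}\quad(1\le k<\kappa_j),\qquad z^+=A_uz. \tag{1}$$
Here $j$ indexes at least $m$ chains, $v_j=0$ for $j>m$, and $A_u$ is invertible. The plant is null-controllable if and only if $z$ is absent.

*Proof.* The Kalman decomposition and Brunovský's theorem [15] use only rational operations. They give $m$ chains as in (1), except that each equation has an extra linear term in an autonomous state $\tilde z$. Keep $w_{j,\kappa_j}$, and for $k=\kappa_j-1,\dots,1$ redefine $w_{j,k}$ as the linear function of the state that gives $w_{j,k+1}^+$. Each redefinition adds only a linear function of $\tilde z$. The term left in the equation for $w_{j,1}$ is absorbed into $K$.

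Now split the matrix of $\tilde z$ into a nilpotent block and an invertible block. The Jordan chains of the first are the chains $j>m$, and the second is $A_u$. Finally, $v=0$ sends $w$ to $0$, whereas a nonzero $z$ never vanishes. ∎

From now on we identify $x$ with $(w,z)$ and choose the input basis so that $G=I$. In the original input basis, this appends the fixed linear layer $G$ to each controller.

## III. Problem Formulation

We study exact reachable sets over arbitrary horizons.

**Definition 2 (Reachable sets).** For a continuous controller $\mu$ and a polytope $X_0$, let
$$X_{t+1}=\{Ax+B\mu(x):x\in X_t\},\qquad X_\infty=\bigcup_{t\ge0}X_t .$$
We say that $\mu$ **stabilizes** $X_0$ if the origin is an asymptotically stable equilibrium that attracts every point of $X_0$.

**Definition 3 (Height).** In given coordinates, the **height** of a list of inequalities $ax\le b$, with $a\in\mathbb Z^n$ and $b\in\mathbb Z$, is $1+\sum\|a\|_1$. The height of a rational polytope is that of the list describing it.

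A fixed rational change of coordinates alters heights by at most a constant factor. The next definition is a minimal requirement for exact reachability to have polynomial complexity.

**Definition 4 (Tame controller).** A continuous controller is **$d$-tame** if for each $\rho$ there is a constant $c$ with the following property. For every polytope $X_0\subseteq U_\rho$ of height $H$ and every $T\ge1$, the set $X_T$ is a union of at most $c(HT)^d$ convex sets.

We ask which plants admit, for some $d$, a class of $d$-tame controllers that is *dense* under uniform convergence on compact sets. When there is one, we also want to compute its reachable sets efficiently.

## IV. Exact Reachability for Matched TLL NN Controllers

In Sections IV–VI the plant is null-controllable, so $x=w$. Given integers $L\ge2$ and $q,R\ge1$, introduce the scaled coordinates
$$y_{j,k}=qL^k\,w_{j,k}.$$
We write them as $y_1,\dots,y_n$ when the chains do not matter.

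**Definition 5 (Matched controller).** A **unit function** is a function $c$, $c+y_i$ or $c-y_i$ with $c\in\mathbb Z$. A controller is **$(L,q,R)$-matched** if
$$\mu(x)=Kx+g(y)/q,$$
where each $g_j:\mathbb R^n\to[-R,R]$ is continuous and agrees at each point with some unit function.

**Definition 6 (Matched TLL NN).** In a **matched TLL NN**, the local linear functions of output $j$ are $(Kx)_j+\ell(y)/q$, where $\ell$ ranges over all unit functions with $|c|\le L^{n+1}R$. Thus
$$N=(2n+1)(2L^{n+1}R+1).$$
The selector sets are arbitrary, except that each contains the constant $\ell=R$ and one of them is $\{R,-R\}$.

The last condition gives $|g_j|\le R$, so a matched TLL is a matched controller. For example, the double integrator $x^+=(x_1+x_2,\,x_2+u)$ has $w=(x_1+x_2,\,x_1)$ and $Kx=-x_1-2x_2$. With $L=2$, the permitted gradients in its original coordinates are $(-1,-2)$, $(1,0)$, $(-3,-4)$, $(3,-2)$ and $(-5,-2)$.

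Under a matched controller, (1) becomes
$$y^+=F(y)=L\,\Gamma(y),\qquad \Gamma_{j,1}(y)=g_j(y),\qquad \Gamma_{j,k+1}(y)=y_{j,k}, \tag{2}$$
with $g_j=0$ for $j>m$. The box $D=\{|y_{j,k}|\le L^kR\}$, which is $U_{R/q}$ in the coordinates $w$, is invariant. We assume $X_0\subseteq D$. Larger initial sets are handled by increasing $R$ in Definition 5.

Heights in this section are measured in the coordinates $y$. Passing from $w$ to $y$ multiplies a height by at most $L^{n-1}<N$. A box whose vertices have $w$-coordinates in $\frac1q\mathbb Z$ has height $2n+1$.

### A. Reachable Sets

Our first result bounds the complexity of all reachable sets at once.

**Theorem 1.** Let $\mu$ be a matched TLL NN of size $(N,M)$, and let $X_0\subseteq D$ be a polytope of height $H$. There is a list of $O((NH)^n)$ polytopes such that every $X_T$, and also $X_\infty$, is a union of members of the list.

The list and $X_\infty$ are computable in
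$$O\big((M+H)(NH)^n\big)$$
operations on numbers of polynomial bit length. The set $X_T$ is computable in time polynomial in $N$, $M$, $H$ and $\log T$.

Exact bounding boxes, and intersection with any rational target polytope, then reduce to linear programs over the list. For a grid-aligned initial box the list has $O(N^n)$ members. For comparison, the bound of [1] for a single step of a general TLL is $O(N^{2n})$.

The proof tracks the fractional part of $L^ty_0$. Let $\mathcal S$ be the set of $n\times n$ matrices whose rows lie in $\{0,\pm e_1,\dots,\pm e_n\}$. It has $(2n+1)^n$ elements and is closed under products. Let $W=-W$ consist of the nonzero vectors among $\pm e_i$, $\pm e_i\pm e_j$ (with $i=j$ allowed), and $\pm a$ for each inequality $ay\le b$ of $X_0$.

**Definition 7 (Cell).** A **cell** is a maximal subset of $[0,1)^n$ on which $\lfloor a\theta\rfloor$ and $\lceil a\theta\rceil$ are constant for every $a\in W$. On a cell $C$, we denote these values by $\lfloor aC\rfloor$ and $\lceil aC\rceil$.

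Cells are convex. They are faces of an arrangement of $O(H)$ hyperplanes, so there are $O(H^n)$ of them [16]. A *digit* is a vector $d\in\{0,\dots,L-1\}^n$.

**Lemma 2.** Let $\mu$ be any matched controller.

1. For each digit $d$ and cell $C'$, the set $(d+C')/L$ lies in a single cell. Each cell is the disjoint union of the sets of this form that it contains.
2. Let $p\in\mathbb Z^n$, let $\Sigma\in\mathcal S$, and let $C$ be a cell. A unit function that agrees with $g_j$ at one point of $p+\Sigma C$ agrees with it on all of $p+\Sigma C$.

*Proof.* (1) If $\theta=(d+\theta')/L$, then $\lfloor a\theta\rfloor=\lfloor(ad+\lfloor a\theta'\rfloor)/L\rfloor$, and likewise for ceilings. Moreover, each $\theta\in[0,1)^n$ has exactly one such representation with $\theta'\in[0,1)^n$.

(2) At $y=p+\Sigma\theta$, the difference of two unit functions is an integer plus $a\theta$, with $a\in W\cup\{0\}$. On $C$ it therefore vanishes everywhere or nowhere. Hence the sets $\{\theta\in C:g_j(p+\Sigma\theta)=\ell(p+\Sigma\theta)\}$, for unit functions $\ell$, are pairwise equal or disjoint. They are relatively closed and cover $C$. Only finitely many are nonempty, since $g_j$ and $p+\Sigma C$ are bounded. As $C$ is connected, each nonempty one equals $C$. ∎

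*Proof of Theorem 1.* Define a *node* to be a triple $\nu=(p,\Sigma,C)$ as in Lemma 2 for which $P_\nu=p+\Sigma C$ lies in $D$. By Lemma 2(2) and (2), we may fix $c_\nu\in\mathbb Z^n$ and $\Sigma_\nu\in\mathcal S$ such that $\Gamma(y)=c_\nu+\Sigma_\nu y$ on $P_\nu$.

For each digit $d$ and cell $C'$ with $(d+C')/L\subseteq C$, draw an edge labelled $d$ from $\nu$ to $\nu'=(p',\Sigma',C')$, where
$$\Sigma'=\Sigma_\nu\Sigma,\qquad p'=L(c_\nu+\Sigma_\nu p)+\Sigma'd.$$
Substitution gives
$$F\Big(p+\Sigma\,\frac{d+\theta'}{L}\Big)=p'+\Sigma'\theta'\qquad\text{for all }\theta'\in C'. \tag{3}$$
Since $D$ is invariant, $\nu'$ is a node. By (3) and Lemma 2(1),
$$F(P_\nu)=\bigcup_{\nu\to\nu'}P_{\nu'}. \tag{4}$$

Call $(p,I,C)$ *initial* if $p+C\subseteq X_0$. Each inequality of $X_0$ has a constant truth value on each set $p+C$, so the initial nodes partition $X_0$. Let $\mathcal V_t$ be the set of endpoints of paths of length $t$ from initial nodes. By (4) and induction,
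$$X_t=\bigcup_{\nu\in\mathcal V_t}P_\nu .$$
Since $X_t$ is compact, each $P_\nu$ in this union can be replaced by its closure, the polytope $p+\Sigma\overline C$. Similarly, $X_\infty$ is the union of these polytopes over all reachable nodes.

It remains to count. There are $O((L^nR)^n)$ pairs $(p,\Sigma)$, and each accounts for $O(L^nH^n)$ edges. The graph thus has $O((NH)^n)$ nodes and edges. This count uses only Definition 5.

The cells, with sample points, and the inclusions of Lemma 2(1) can be tabulated in $O(L^nH^{n+1})$ operations [16]. Within a selector set, only the smallest constant for each slope matters. After $O(NM)$ operations of pruning, $g$ can therefore be evaluated in $O(M)$ operations. One evaluation per node gives $(c_\nu,\Sigma_\nu)$, by Lemma 2(2), and $O(H)$ operations decide whether the node is initial. Graph search then gives $X_\infty$, and repeated squaring of the Boolean adjacency matrix gives $\mathcal V_T$. ∎

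The result extends to additive disturbances, which can also be used to account for bounded model error.

**Proposition 1.** Let $\mu$ be a matched TLL NN, and let $X_0,\Omega\subseteq D$ be boxes whose vertices have $w$-coordinates in $\frac1q\mathbb Z$. Suppose that an arbitrary element of $\Omega$ is added to the state at each step. Then the exact sets $X_T$ and $X_\infty$ are unions of $O(N^n)$ polytopes, computable in time polynomial in $N$, $M$ and $\log T$.

*Proof.* Call the sets $p+C$ *faces*. The box $\{|y_{j,k}|\le(k+1)L^kR\}$ is invariant and consists of $O(N^n)$ faces.

Call a system *octagonal* if it consists of strict or weak inequalities $\pm y_i\pm y_j\le c$ with $c\in\mathbb Z$, where $i=j$ is allowed. Each face is defined by such a system, and each such system in $n$ variables defines a union of faces. Fourier–Motzkin elimination preserves this form. Indeed, every bound on the eliminated variable is of the form $c\pm y_i$ or $c/2$, and comparing two such bounds gives an octagonal inequality or a constant truth value.

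Suppose $\Gamma(y)=c+\Sigma y$ on a face $\Phi$. The successors of $\Phi$ form the set
$$\{y^+:\ \exists\,y'\in L\Phi,\ \ y^+-Lc-\Sigma y'\in\Omega\}.$$
Since $\Omega$ has integer vertices in the coordinates $y$, this is the projection of an octagonal system, and hence a union of faces. So (4) holds for a graph on the faces, and we conclude as in Theorem 1. ∎

### B. Temporal Logic and Stability

Fix a list of predicates $ay\le b$. The *trace* of a trajectory is the sequence of their truth values along it. Not every infinite path in our graph belongs to a trajectory, for the same reason that $0.999\ldots$ does not lie in $[0,1)$. The next proof identifies exactly those that do.

**Theorem 2.** Let $\mu$ and $X_0$ be as in Theorem 1, and let $H$ be the joint height of $X_0$ and the predicates. Let $\varphi$ be a Linear Temporal Logic formula over the predicates.

1. The traces from $X_0$ form an $\omega$-regular language. Whether all of them satisfy $\varphi$ is decidable in time $\operatorname{poly}(N,M,H)\,2^{O(|\varphi|)}$.
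2. If $X_0$ has interior, then the fraction of its volume that satisfies $\varphi$ is rational and is computable within a bound of the same form.
3. If $X_0$ is a neighborhood of $0$, then whether $\mu$ stabilizes $X_0$ is decidable in time $\operatorname{poly}(N,M,H)$.

*Proof.* Add to $W$ the nonzero vectors $\pm a\Sigma$, for every predicate $ay\le b$ and every $\Sigma\in\mathcal S$. There are still $O(H)$ hyperplanes, and every predicate is now constant on every $P_\nu$.

(1) A trajectory from $y_0$ follows the path that starts at the initial node containing $y_0$ and records the digits and cells of the fractional parts of $L^ty_0$. Conversely, take any infinite path from an initial node, with cells $C_t$ and labels $d_t$, and put
$$\theta_t=\sum_{s\ge t}d_sL^{t-s-1}.$$
This is the only bounded solution of $\theta_t=(d_t+\theta_{t+1})/L$. By (3), a trajectory follows the path if and only if $\theta_t\in C_t$ for all $t$.

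Pulling a point of $C_s$ back along the path gives a point of $C_t$ within $L^{t-s}$ of $\theta_t$. Hence $\theta_t\in\overline{C_t}$. Because $W=-W$, it follows that $\theta_t\notin C_t$ if and only if some $a\in W$ satisfies
$$a\theta\notin\mathbb Z\ \text{ on }C_t\qquad\text{and}\qquad a\theta_t=\lfloor aC_t\rfloor. \tag{5}$$

Call an edge from cell $C$ to cell $C'$ with label $d$ *$a$-tight* if $a\theta\notin\mathbb Z$ on $C'$ and $\lfloor aC'\rfloor=L\lfloor aC\rfloor-ad$. We claim that (5) holds if and only if all edges from time $t$ onward are $a$-tight.

Suppose (5) holds, and put $k=L\lfloor aC_t\rfloor-ad_t$. Then $a\theta>k$ on $C_{t+1}$, while $a\theta_{t+1}=k$ at a point of its closure. So $a\theta$ takes values in $(k,k+1)$ on $C_{t+1}$. The edge is therefore $a$-tight and (5) holds at time $t+1$, and induction applies.

Conversely, suppose all these edges are $a$-tight. The numbers $a\theta_s-\lfloor aC_s\rfloor\in[0,1]$ are multiplied by $L$ at each step $s\ge t$, so they vanish. Also $a\theta-\lfloor aC_t\rfloor\in(0,1/L)$ on the subset $(d_t+C_{t+1})/L$ of $C_t$. This gives (5).

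Thus a path belongs to a trajectory if and only if, for each $a\in W$, it uses infinitely many edges that are not $a$-tight. This is a generalized Büchi condition with $O(H)$ acceptance sets. To decide $\varphi$, take the product with a Büchi automaton of size $2^{O(|\varphi|)}$ for $\neg\varphi$ [17] and test for emptiness.

(2) Let $y_0$ be uniform on $X_0$. Given the initial node and the first $t$ edges, $\theta_0$ ranges over a translate of $L^{-t}C_t$. So $\theta_t$ is uniform on $C_t$, and each outgoing edge to a cell $C'$ has conditional probability $L^{-n}\operatorname{vol}(C')/\operatorname{vol}(C_t)$. The nodes with full-dimensional cells therefore form a finite Markov chain with rational probabilities, computable in polynomial time. The probability that such a chain satisfies $\varphi$ is rational, and is computable in time polynomial in the chain and singly exponential in $|\varphi|$ [18].

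(3) Let $V$ be the number of nodes. We show that $\mu$ stabilizes $X_0$ if and only if $F(0)=0$ and $X_V=\{0\}$. These conditions give attraction directly, and they give stability by continuity of $F,\dots,F^V$.

Conversely, an asymptotically stable equilibrium attracts compact subsets of its basin uniformly, so $\max_{y\in X_t}\|y\|\to0$. A path of length $V$ contains a cycle. Each $\nu\in\mathcal V_V$ thus belongs to $\mathcal V_t$ for arbitrarily large $t$, which forces $P_\nu=\{0\}$. ∎

## V. Approximation by Matched TLL NN Controllers

### A. Uniform Approximation

We next show that the $2n+1$ slopes of Definition 6 suffice for universal approximation.

**Theorem 3.** Let $\Lambda\ge2$ and $\rho'\ge\rho\ge1$ be integers. Suppose that $v(x)=\mu(x)-Kx$ is $\Lambda$-Lipschitz and bounded by $\rho'$ on $U_\rho$. For every $q\ge1$ there is a matched TLL NN within $2/q$ of $\mu$ on $U_\rho$, with
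$$L=\Lambda,\qquad R=q\rho',\qquad N=O(q\rho'\Lambda^{n+1}),\qquad M=(2\rho q\Lambda)^n+1 .$$
In particular, matched TLL NNs are dense among continuous controllers.

*Proof.* Put $f_j(y)=qv_j(w)$. Since $\|w-w'\|\le\|y-y'\|/(qL)$, the function $f_j$ is $1$-Lipschitz in $y$.

Divide $U_\rho$ into $(2\rho qL)^n$ cubes of side $1/(qL)$. In the coordinates $y$, each is a box $Q=\prod_i[\alpha_i,\beta_i]$ with integer vertices, on which $f_j$ varies by at most $1$. Set $c_Q=\lfloor\min_Qf_j\rfloor\in[-R,R]$, and give $Q$ the selector set
$$\{R,\ c_Q\}\ \cup\ \{c_Q+y_i-\alpha_i,\ \ c_Q+\beta_i-y_i\ :\ 1\le i\le n\}.$$
Its constants have magnitude at most $R+L^nR\le L^{n+1}R$, and its minimum is $c_Q-\operatorname{dist}(y,Q)$. Add the selector set $\{R,-R\}$.

On $U_\rho$, each of these minima is at most $f_j(y)$, because $f_j$ is $1$-Lipschitz and at least $-R$. If $y\in Q$, the minimum for $Q$ equals $c_Q\ge f_j(y)-2$. Hence
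$$f_j-2\le g_j\le f_j\quad\text{on }U_\rho ,$$
and division by $q$ gives the error bound. Density follows because Lipschitz functions are dense among continuous ones. ∎

We will use one more feature of this construction: *if $v=0$ on one of the cubes $Q$, then $g=0$ on $Q$*, since there $0=c_Q\le g_j\le f_j=0$.

For fixed $\Lambda$, $\rho$ and $\rho'$, accuracy $\epsilon$ needs $N=O(1/\epsilon)$ and $M=O(\epsilon^{-n})$. Any family that approximates all such controllers to accuracy $\epsilon$ needs descriptions of $\Omega(\epsilon^{-n})$ bits [19]. So listing every bias level in Definition 6 keeps the size polynomial in this unavoidable minimum.

### B. Preservation of Stability

Uniform approximation alone does not preserve convergence to the origin. To preserve it, we first deform the controller into the deadbeat law $v=0$, slowly over many scales near the origin.

**Theorem 4.** Let $\mu$ be a ReLU NN controller that stabilizes $X_0$, and let $\epsilon,\rho>0$. There is a matched TLL NN that stabilizes $X_0$ and is within $\epsilon$ of $\mu$ on $U_\rho$. Moreover, from every point of $X_0$, the trajectories of the two closed loops are within $\epsilon$ of each other at all times.

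*Proof.* Write (1) as $w^+=Sw+Ev$, and let $v(w)=\mu(w)-Kw$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Since $v$ is piecewise affine and $v(0)=0$, it agrees on some $U_{r_*}$ with a positively homogeneous $\Lambda$-Lipschitz map $h$.

*Step 1: a uniformly stable family.* For $s\in[0,1]$, let $\Delta_s$ multiply $w_{j,k}$ by $s^k$, and put
$$F_s(w)=Sw+Eh(\Delta_sw).$$
Each $F_s$ is $\Lambda$-Lipschitz. The map $F_1$ is homogeneous and asymptotically stable, so $\|F_1^t(w)\|\le\beta_t\|w\|$ for some $\beta_t\to0$.

By (1), $\Delta_sF_s(w)=sF_1(\Delta_sw)$, and hence $\Delta_sF_s^t(w)=s^tF_1^t(\Delta_sw)$. The input applied by $F_s$ at time $t$ therefore has norm at most $\Lambda\beta_t\|w\|$. After $n$ steps, each state coordinate is either $0$ or a component of one of the last $n$ inputs. So there is a $\tau$ such that
$$\|F_s^\tau(w)\|\le\|w\|/4\qquad\text{for all }w\text{ and all }s\in[0,1]. \tag{6}$$

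*Step 2: slow variation.* For $\eta>0$ and $0<r_0\le r_*\Lambda^{-\tau}$, set
$$s(r)=\operatorname{clamp}\big(1+\eta\ln(r/r_0)\big),\qquad s(0)=0,\qquad \hat v(w)=v\big(\Delta_{s(\|w\|)}w\big).$$
The map $\hat v$ is Lipschitz, equals $v$ outside $U_{r_0}$, and differs from $v$ by at most $\Lambda r_0$. It vanishes on $U_{r_1}$, where $r_1=r_0e^{-1/\eta}$. Its closed loop $\hat F$ satisfies $\|\hat F(w)\|\le\Lambda\|w\|$.

Let $0<r=\|w\|\le r_0$. If $\|w'\|=\xi r$ with $0<\xi\le\Lambda^\tau$, then
$$\|\hat F(w')-F_{s(r)}(w')\|\le\Lambda n\,|s(\xi r)-s(r)|\,\xi r\le\Lambda n\,\eta\,\xi|\ln\xi|\,r\le c\,\eta r,$$
where $c$ depends only on $\Lambda$, $n$ and $\tau$. The outer bound also holds at $w'=0$. Accumulating these errors gives $\|\hat F^\tau(w)-F_{s(r)}^\tau(w)\|\le\tau\Lambda^\tau c\,\eta r$.

Choose $\eta$ so that this is at most $r/4$. By (6), $\|\hat F^\tau(w)\|\le r/2$. Hence trajectories of $\hat F$ from $U_{r_0}$ remain in $U_{\Lambda^\tau r_0}$ and converge to $0$.

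From any point of $X_0$, the trajectories under $v$ and $\hat v$ coincide until they enter $U_{r_0}$. Choose $r_0$ so small that both then remain in $U_{\epsilon/4}$, and that $\Lambda r_0\le\epsilon/2$. Every trajectory of $\hat F$ from $X_0$ enters the interior of $U_{r_1}$, which is invariant and on which $\hat F=S$ is nilpotent. By compactness, $\hat F^T(X_0)=\{0\}$ for some $T$.

*Step 3: matching.* Apply Theorem 3 to $\hat v$ on a cube that contains $U_\rho$, $U_{r_1}$ and a neighborhood of all these trajectories. As $q\to\infty$, the TLL trajectories converge to those of $\hat F$, uniformly over $X_0$ and $t\le T$. For large $q$, the TLL closed loop also equals $S$ on $U_{r_1/2}$, by the observation after Theorem 3. So for large $q$ the origin is asymptotically stable, and the state at time $T$ has norm at most $\min\{r_1,\epsilon\}/2$. Its norm does not increase afterwards, and it reaches $0$ within $n$ further steps. ∎

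## VI. Matching General ReLU NN Controllers

The TLL of Theorem 3 can be much larger than a deep NN that computes $\mu$. If we do not require the TLL form, matching has only polynomial overhead. In this section $n$ is part of the input, the plant is given in the form (1), and all numbers are written in binary.

**Theorem 5.** Given a ReLU NN controller $\mu$ with rational weights and integers $\rho,q\ge1$, one can compute in polynomial time integers $L,R$ and an $(L,q,R)$-matched ReLU NN within $2/q$ of $\mu$ on $U_\rho$. It consists of $n+1$ copies of $\mu$ and polynomially many further neurons.

*Proof.* We use two subnetworks. Each has $O(b)$ neurons for inputs $t\in[0,2^b)$, and extends to other bounded ranges by an integer shift.

- *Distance to $\mathbb Z$.* Replace $t$ by $|t-2^i|$ for $i=b-1,\dots,0$, and output $\min\{t,1-t\}$.
- *Soft floor $\sigma_\eta$, for $0<\eta\le1$.* Start with $r=t$. For $i=b-1,\dots,0$, subtract $2^i\operatorname{clamp}(1+(r-2^i)/\eta)$ from $r$. Output $t-\operatorname{clamp}(r)$.

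We always have $t-1\le\sigma_\eta(t)\le t$. If the fractional part of $t$ is at most $1-\eta$, then every bit is extracted exactly and $\sigma_\eta(t)=\lfloor t\rfloor$.

From the weights, compute an integer Lipschitz bound $\Lambda\ge1$ for $v(x)=\mu(x)-Kx$. Put $J=10(n+1)$ and $L=J\Lambda$, so that $f_j(y)=qv_j(w)$ is $(1/J)$-Lipschitz in $y$. Let $\delta$ be the product of the denominators of all weights and biases in the network for $f$. Then $f_j(\mathbb Z^n)\subseteq\frac1\delta\mathbb Z$.

For $h=0,\dots,n$ and $w\in U_\rho$, define
$$d_h(y)=\min_i\operatorname{dist}(y_i,\,10h+J\mathbb Z),\qquad p_h(y)_i=10h+J\,\sigma_{1/J}\Big(\frac{y_i-10h}{J}\Big),$$
$$c_{j,h}(y)=\sigma_{1/\delta}\big(f_j(p_h(y))\big),\qquad g_j(y)=\max_h\big[c_{j,h}(y)+\min\{d_h(y)-5,\,0\}\big].$$
Since $\|p_h(y)-y\|\le J$, we have $f_j-2\le c_{j,h}\le f_j+1$. If $d_h(y)\ge1$, then $p_h(y)\in\mathbb Z^n$, and so $c_{j,h}(y)\in\mathbb Z$.

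Each coordinate $y_i$ is at distance less than $5$ from at most one of the $n+1$ sets $10h+J\mathbb Z$. Hence some $h$ has $d_h(y)\ge5$, and $f_j-2\le g_j\le f_j+1$. This is the error bound.

A term with $d_h(y)<1$ is below $f_j-3$ and cannot attain the maximum. Therefore $g_j(y)$ is an integer, or an integer plus $\operatorname{dist}(y_i,10h+J\mathbb Z)$. In both cases it agrees with a unit function at $y$. It is continuous because a ReLU NN computes it.

To extend $g$ to $\mathbb R^n$, first saturate each $y_{j,k}$ at the integers $\pm qL^k\rho$. This preserves agreement with unit functions, and any integer $R\ge q(\|v(0)\|+\Lambda\rho)+2$ then bounds $g$. All constants and ranges used have polynomially many bits. ∎

For these networks, unbounded reachability is decidable and its complexity can be determined exactly.

**Theorem 6.** Suppose we are given $L,q,R$, a rational ReLU NN that is promised to be $(L,q,R)$-matched, and rational polytopes $X_0$ and $Y$. Deciding whether $X_\infty$ meets $Y$ is PSPACE-complete. Hardness holds for the scalar plant $x^+=u$, with a TLL that lists only the local linear functions it uses.

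*Proof.* For membership, increase $R$ until $X_0\subseteq D$, and use the graph of Theorem 1 without building it. A node is specified by $p$, $\Sigma$ and the integers $\lfloor aC\rfloor,\lceil aC\rceil$ for $a\in W$. This takes polynomially many bits.

Linear programming decides whether such data define a cell, supplies a sample point, and decides whether $P_\nu$ meets $Y$. By Lemma 2, sample points and one evaluation of the network suffice to check initial nodes and edges. A path can thus be guessed one node at a time, and Savitch's theorem gives membership in PSPACE.

For hardness, consider a machine with a control state $\gamma$ and a queue $a_1,\dots,a_p$ of fixed length, all with values in $\{0,\dots,k-1\}$. In one step it computes $(\gamma',a')$ from $(\gamma,a_1)$, removes $a_1$ and appends $a'$. Reachability of a given control state $\gamma_*$ is PSPACE-hard. Indeed, by storing the last two symbols read in its control, the machine can generate the tableau of a linear bounded automaton row by row.

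Put $L=3k^2$ and $q=1$, and encode a configuration by
$$y=3k\gamma L^p+\sum_{i=1}^p3a_iL^{p+1-i}.$$
Then $y\in[eL^p,(e+1)L^p]$, where $e=3(k\gamma+a_1)$. For each of the $k^2$ values of $e$, let $o_e=3k\gamma'L^{p-1}+3a'\in[0,L^p)$. Define
$$g(y)=\max\Big\{0,\ \max_e\ \min\{y-eL^p+o_e,\ (e+3)L^p-y\}\Big\}.$$
This is matched with $R=2L^p$ and has polynomial bit size.

On $[eL^p,(e+1)L^p]$, the term indexed by $e$ equals $y-eL^p+o_e\ge0$, and all other terms are at most $0$. Hence $Lg(y)$ encodes the next configuration. Take for $X_0$ the encoded initial configuration, and $Y=[3k\gamma_*L^p,\,(3k(\gamma_*+1)-1)L^p]$. ∎

## VII. Necessity of Null-Controllability

Our last result completes the answer to the question of Section III. A nonzero uncontrollable mode retains a record of the initial state, which prevents the folds of a reachable set from merging.

**Theorem 7.** A plant admits a dense class of $d$-tame controllers for some $d$ if and only if it is null-controllable.

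Moreover, suppose the plant is stabilizable but not null-controllable. Then there are a segment $X_0$ and a nonempty open set of continuous controllers for which $X_T$ is never a union of fewer than $2^T/3$ convex sets.

*Proof.* For a null-controllable plant, matched TLL NNs are dense by Theorem 3. They are $n$-tame by the count in the proof of Theorem 1, with no dependence on $T$.

Now suppose that $z$ is present in (1). Choose integers $\lambda,c_0\ge1$ such that $\|A_u^t\|\le c_0\lambda^t$ for all $t$. Fix an integer $J\ge2$ and a continuous $\phi:\mathbb R\to[-2,2]$ with
$$\phi(-1+2i/J)=2(-1)^i,\qquad i=0,\dots,J.$$
Write $\xi=w_{1,1}$, and let $\mu_J$ be the controller with $v_1=\phi(\xi)$ and all other $v_j=0$.

Let $\mu$ be any continuous controller with $\|\mu-\mu_J\|<1$ on the compact set $\{\|w\|\le3,\ \|z\|\le c_0\}$. These controllers form a nonempty open set. A trajectory with $\|w_0\|\le3$ and $\|z_0\|\le\lambda^{-T}$ stays in this compact set up to time $T$.

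Consider the path of initial states with $\xi=s\in[-1,1]$, with first $z$-coordinate $\zeta(s)$, and with all other coordinates zero. Here $\zeta$ is continuous and $|\zeta|\le\lambda^{-T}$. Let $\xi_t(s)$ be the value of $\xi$ at time $t$. Say that $\xi_t$ *crosses* on an interval if it is at most $-1$ at one endpoint and at least $1$ at the other.

If $\xi_t$ crosses on an interval and $t<T$, then it takes the values $-1+2i/J$ at a monotone sequence of points of that interval. At these points, $\xi_{t+1}$ is alternately above $1$ and below $-1$. By induction, $\xi_T$ crosses on $J^T$ intervals with disjoint interiors. Its total variation is therefore at least $2J^T$.

Next, restrict the path to an interval on which $\zeta$ is affine and nonconstant, and let $X_0$ be the resulting segment. Because $A_u$ is invertible, the value of $z$ at time $T$ is an injective affine function of $s$. So $X_T$ is a graph over this parameter, and a convex subset of $X_T$ corresponds to a subinterval on which $\xi_T$ is affine. Since $|\xi_T|\le3$, each such subinterval carries variation at most $6$. Thus
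$$\text{(number of convex sets needed for }X_T)\ \ge\ \tfrac16\,(\text{variation of }\xi_T\text{ on the interval}). \tag{7}$$

If the plant is stabilizable, we may take $\lambda=1$, $J=2$ and $\zeta(s)=s$. Then (7) gives the bound $2^T/3$, with the same segment for every $T$.

In general, take $\zeta(s)=\operatorname{dist}(s,2\lambda^{-T}\mathbb Z)$. The path then consists of $2\lambda^T$ segments in $U_1$, each of height $H=O(\lambda^T)$. One of them carries variation at least $(J/\lambda)^T$. Given $d$, choose $J=2\lambda^{d+1}$. By (7), the set $X_T$ for this segment needs at least $2^T\lambda^{dT}/6$ convex sets. For every $c$, this exceeds $c(HT)^d$ when $T$ is large. So the open set contains no $d$-tame controller. ∎

## VIII. Conclusions

We showed that a null-controllable LTI plant admits a universal class of TLL NN controllers whose exact reachability is polynomial over all horizons, and that no other plant admits a universal class with this property. The restriction falls on the linear layer of the TLL. Apart from saturation, the selector sets remain free for design or training. The same restriction can be imposed on any ReLU controller with polynomial overhead, and it makes unbounded reachability decidable in polynomial space.

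We have not evaluated these constructions experimentally. Questions for future work include how to train matched controllers directly, whether the gains $L^k$ can be reduced, and which nonlinear plants admit a similar class.
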